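# Identification for Stratified Sampling Designs with Unknown Weights in Semiparametric Accelerated Failure Time Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for the accelerated failure time (AFT) model under stratified sampling weight each sampled cluster by its inverse inclusion probability. We ask what the sample says about the regression coefficients when these probabilities are unknown. The strata may be formed in any way, censoring may depend on the covariates, and within-cluster dependence is unrestricted. With $S$ strata, continuous covariates, and a smooth error density whose left tail has an exponential moment, we prove that at most $S(S+1)/2$ coefficient vectors are compatible with the sampling distribution. This bound does not depend on the number of covariates and is attained for every $S$. For case–control sampling the sharp bound is two. No polynomial moment can replace the exponential moment. When the covariates are unbounded in every direction or the errors are normal, the coefficient vector is unique. A rank-based estimator that needs neither weights nor smoothing is then $\sqrt n$-consistent and gives consistent variable selection.

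## 1. Introduction

In a stratified study of failure times, clusters with observed events are usually sampled more heavily than the others, and the analysis corrects for this with inverse probability weights. Chen, Tang, Chiou and Chen (2025) developed a weighted, penalized Buckley–James procedure for clustered data of this kind. In their Table 2, replacing the correct weights by unit weights gives relative biases of 9% to 14%, even when the active covariates are known. Earlier AFT methods for such designs also take the weights as given (Nan, Yu and Kalbfleisch, 2006; Kong and Cai, 2009; Chiou, Kang and Yan, 2015).

The weights require the size of every stratum in the cohort, which is unavailable when the cohort was never enumerated. The comparison above therefore raises a question. Can the sample itself reveal that a set of weights is wrong? Or can wrong weights produce another exactly correct AFT model with different coefficients, and if so, how many such models can there be?

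Without a model, samples from disjoint strata do not determine the stratum proportions (see Gill, Vardi and Wellner, 1988). The slopes of a logistic regression are unaffected by this (Prentice and Pyke, 1979). The proportions can be identified in other parametric models (Cosslett, 1981), or through independence restrictions on the covariates (Chatterjee and Carroll, 2005). For family data, Gorfine, Bordo and Hsu (2017) and Zucker and Gorfine (2018) recover the marginal survival function from case–control samples by using within-family dependence.

The closest work concerns linear regression with an unknown error law. Bickel and Ritov (1991) treat known biasing functions, and Cosslett (2013) treats two strata defined by the response, allowing unknown proportions. Chen, Lin, Yao and Zhou (2017) allow selection to be an unknown function of the response alone. These results do not cover selection on censoring indicators. The probability that a given failure time is selected then involves the conditional censoring distribution, an unknown function of both time and covariates.

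In this article we show that the AFT structure alone leaves only finitely many possibilities, and we find their largest number. To our knowledge, even finiteness has not been established before. The result uses no model for censoring, no assumption on how strata are formed, and no within-cluster dependence, so it covers independent subjects as well.

Section 2 formulates the problem, and Section 3 gives the identification results. Section 4 treats estimation and variable selection. Section 5 applies the results to two common designs, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Stratified sampling with unknown weights

Clusters have $K\ge1$ members. Member $k$ has a $1\times p$ covariate vector $X_k$, a log censoring time $C_k$, and a log failure time

$$T_k=X_k\beta_0+\varepsilon_k. \tag{1}$$

The error $\varepsilon_k$ is independent of $X_k$ and has hazard function $\lambda_0$, the same for all $k$. The times $T_k$ and $C_k$ are independent given $X_k$. We observe $X_k$, $Y_k=\min(T_k,C_k)$ and $\Delta_k=I(T_k<C_k)$. Nothing is assumed about the joint law of different members.

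Each cluster belongs to one of $S$ strata, with unknown population proportions $\pi_s>0$. The stratum may depend on any features of the cluster, recorded or not. The sample consists of $n_s$ independent clusters from stratum $s$, for $s=1,\dots,S$, and $n=\sum_s n_s$.

Let $(X,Y,\Delta)$ be the record of a member chosen uniformly from a cluster. Write $P$ for its population law and $Q_s$ for its law in stratum $s$. For a probability vector $w$ with positive entries, put

$$P_w=\sum_{s=1}^S w_sQ_s .$$

An analysis that gives weight $w_s/n_s$ to each cluster of stratum $s$ is an analysis of $P_w$. The correct weights correspond to $w=\pi$, and unit weights to $w_s=n_s/n$.

Model (1) implies that

$$P_w(Y\in dy,\ \Delta=1,\ X\in dx)=\lambda(y-x\beta)\,P_w(Y\ge y,\ X\in dx)\,dy \tag{2}$$

holds for $(\beta,\lambda,w)=(\beta_0,\lambda_0,\pi)$. We call $(\beta,\lambda,w)$ a *compatible triple* if (2) holds and $\lambda$ is a positive, continuously differentiable hazard function. Let $\mathcal B$ be the set of all $\beta$ that occur in compatible triples. Any cohort that has the given stratum laws and follows an AFT model with such a hazard has its coefficient vector in $\mathcal B$.

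Finally, let $\nu$ be the law of $X$ under $P$, and let $\mathcal X$ be its support. Let $S_0$ be the number of *event-free* strata, those with $Q_s(\Delta=1)=0$.

## 3. Identification of the regression coefficients

We use the following conditions.

**C1.** The hazard $\lambda_0$ is positive and continuously differentiable, and $E\exp(\theta\varepsilon^-)<\infty$ for some $\theta>0$, where $\varepsilon^-=\max(-\varepsilon,0)$.

**C2.** There is a real $\tau$ with $P(Y\ge\tau\mid X)>0$ almost surely.

**C3.** Either $X\delta$ is unbounded for every $\delta\ne0$, or $X\delta$ is nonconstant for every $\delta\neq0$ and the moment in C1 is finite for every $\theta$.

The moment in C1 is part of condition C3 of Chen et al. (2025), who also assume a twice differentiable error density. Our condition C2 says that some follow-up is possible at every covariate value. Condition C3 is needed only for uniqueness.

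### 3.1. The number of compatible coefficients

**Theorem 1.** *Assume C1 and C2, and put*

$$N^*=\frac{S(S+1)}2-\frac{S_0(S_0+1)}2 .$$

*If $\mathcal X$ contains a line segment with direction $u$, then $u\beta$ takes at most $N^*$ values as $\beta$ ranges over $\mathcal B$. If $\mathcal X$ has an interior point, then*

$$|\mathcal B|\le N^*\le S(S+1)/2 .$$

The first assertion covers the coefficient of a continuous covariate when other covariates are discrete. The moment condition is imposed only on the true error law.

**Theorem 2.** *The following examples exist with $K=1$ and $\mathcal X=[0,1]^p$.*

1. *For any $\gamma_1,\dots,\gamma_S\in\mathbb R^p$, there are stratum laws such that every $\gamma_a+\gamma_b$, $1\le a\le b\le S$, is the coefficient vector of a cohort with those stratum laws that satisfies (1), C1 and C2. Thus the bound $S(S+1)/2$ is attained for all $S$ and $p$.*
2. *If the two strata are $\{\Delta=0\}$ and $\{\Delta=1\}$, any two distinct vectors can form the set $\mathcal B$, with both cohorts satisfying (1), C1 and C2.*
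3. *For every $S\ge3$ and $p=1$, there are stratum laws for which $\mathcal B$ contains an interval. Here C1 and C2 hold except for the exponential moment, and $E|\varepsilon|^\alpha<\infty$ for all $0<\alpha<S-2$.*

A count of equations suggests a smaller answer than part 1. At each $(y,x)$, the strata supply $S$ event densities and $S$ at-risk probabilities, and each compatible triple imposes one homogeneous linear equation on them. This suggests at most $2S-1$ triples. The additional solutions come from the identity

$$\frac{e^{-x\gamma_a}+e^{-x\gamma_b}}{e^{x\gamma_a}+e^{x\gamma_b}}=e^{-x(\gamma_a+\gamma_b)} . \tag{3}$$

If $p\ge S$ and the $\gamma_a$ are coordinate vectors, the $S(S+1)/2$ compatible models all have different sets of active covariates. Part 3 shows that a finite error variance does not guarantee finiteness once $S\ge5$.

### 3.2. Uniqueness

Measure the error in a weight vector by

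$$M(w)=\frac{\max_s w_s/\pi_s}{\min_s w_s/\pi_s}.$$

**Theorem 3.** *Assume C1 and C2. If (2) holds for some $\beta$, $w$ and measurable $\lambda$, then*

$$\theta\sup_{x,x'\in\mathcal X}(x-x')(\beta-\beta_0)\le2\log M(w).$$

*In particular, $\mathcal B=\{\beta_0\}$ under C1–C3.*

Ambiguity therefore requires both a bounded covariate direction and a left tail that fails to have some exponential moment. Theorem 3 does not require a continuous covariate.

## 4. Estimation and variable selection without weights

Let $e(b)=Y-Xb$, and let primes denote a second record. For $t\in\mathbb R$ and $z,z'\in\mathbb R^p$, define

$$
\begin{aligned}
\Psi(b,w;t,z,z')=\iint &\Delta\, I\{e(b)\le t,\ e'(b)\ge e(b)\}\\
&\times\{I(X\le z,X'\le z')-I(X\le z',X'\le z)\}\,dP_w\,dP_w ,
\end{aligned}
$$

where inequalities between vectors are coordinatewise. This is a family of Gehan-type rank contrasts. Indexing moment conditions by indicators in order to preserve identification is an idea used by Domínguez and Lobato (2004).

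Let $\hat\Psi$ be obtained by replacing each $Q_s$ with the empirical law of the $Kn_s$ sampled members of stratum $s$. Write $\|\cdot\|_\infty$ for the supremum over $(t,z,z')$. We take $(\hat\beta,\hat w)$ to minimize $\|\hat\Psi(b,w)\|_\infty$ over a set $\mathbb B\times\mathbb W$, to within $n^{-1/2}$. Two further conditions are needed.

**C4.** Under $P$, the variable $Y$ has a bounded conditional density given $X$.

**C5.** The set $\mathbb B$ is compact and contains $\beta_0$. The set $\mathbb W$ is a compact set of positive probability vectors and contains $\pi$. The ratios $n_s/n$ are bounded away from zero.

**Theorem 4.** *Under C1–C5, the following hold.*

1. *$\hat\beta-\beta_0=O_p(n^{-1/2})$.*
2. *If $\kappa_n\to0$ and $\sqrt n\,\kappa_n\to\infty$, then $\{j:|\hat\beta_j|>\kappa_n\}=\{j:\beta_{0j}\ne0\}$ with probability tending to one.*
3. *There is a constant $c_0$, depending only on $p$ and $S$, such that for each $\alpha\in(0,1)$ the set*
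$$\Big\{b\in\mathbb B:\ \inf_{w\in\mathbb W}\|\hat\Psi(b,w)\|_\infty\le c_0\,\alpha^{-1}(\min_s n_s)^{-1/2}\Big\}$$
*contains $\beta_0$ with probability at least $1-\alpha$ and has diameter $O_p(n^{-1/2})$.*

The theorem assumes no nonsingular slope matrix, and it does not require the weights to be identified. This matters because every $w$ is compatible with $\beta_0$ when, for example, $K=1$ and the strata depend only on covariates.

## 5. Two common designs

*Stratification by the number of events.* Chen et al. (2025) stratify simulated clusters by their number of observed failures. Then $S=K+1$ and $S_0=1$, so Theorem 1 leaves at most $K(K+3)/2$ coefficient vectors. For their cluster size $K=3$, the bound is nine. Their simulations use normal covariates, uniform censoring, and normal, logistic or Gumbel errors. Conditions C1–C4 hold in these settings, so the coefficients can be estimated at rate $\sqrt n$ with the inclusion probabilities withheld.

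*Case–control sampling.* With independent subjects and separate samples of failures and censored subjects, $S=2$ and $S_0=1$. For continuous covariates, an unknown prevalence creates at most one false coefficient vector, and Theorem 2(2) shows that it can create one.

## 6. Discussion

Unknown weights give an $(S-1)$-dimensional family of candidate populations, each with its own unrestricted censoring distribution. Under the conditions of Theorem 1, this family contains AFT models with at most $S(S+1)/2$ different coefficient vectors.

We have shown that the refined bound $N^*$ is sharp when $S_0=0$ and for case–control sampling. We do not know whether it is sharp for strata defined by the number of events when $K\ge2$. Theorem 4 gives a rate and a conservative confidence set, but no limit law. Its constants depend on the population and may be large near the examples of Theorem 2, and we have not studied the estimator numerically. Known weights should still be used when they are available.

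## Appendix

Since $\pi_sQ_s\le P$, there are nonnegative functions $q_s$ and $R_s$ with

$$Q_s(Y\in dy,\Delta=1,X\in dx)=q_s(y,x)\,dy\,\nu(dx),\qquad Q_s(Y\ge y,X\in dx)=R_s(y,x)\,\nu(dx).$$

Put $q_w=\sum_sw_sq_s$ and $R_w=\sum_sw_sR_s$. Equation (2) says that $q_w=\lambda(y-x\beta)R_w$ almost everywhere. Both $q_w/q_\pi$ and $R_w/R_\pi$ lie between $\min_s w_s/\pi_s$ and $\max_s w_s/\pi_s$. Hence (2) and C2 give

$$M(w)^{-1}\le\frac{\lambda(y-x\beta)}{\lambda_0(y-x\beta_0)}\le M(w) \tag{4}$$

for almost all $(y,x)$ with $y<\tau$. If $\lambda$ is continuous, this holds for all $y\le\tau$ and $x\in\mathcal X$. Also, C1 and Markov's inequality give

$$\Lambda_0(t):=\int_{-\infty}^t\lambda_0=O(e^{\theta t}),\qquad t\to-\infty. \tag{5}$$

Lemmas 1–3 use the setting of Theorem 1. Rescale $u$ so that $x_0+ru\in\mathcal X$ for $|r|\le1$. Fix compatible triples $(\beta_j,\lambda_j,w_j)$, $j=1,\dots,N$, for which the numbers $b_j=u\beta_j$ are distinct. Define

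$$h_j(t)=\lambda_j(t+\tau-x_0\beta_j),\qquad h(t,r)=\big(h_j(t-rb_j)\big)_{j\le N}.$$

Thus $h(t,r)$ lists the $N$ hazards at $y=\tau+t$ and $x=x_0+ru$. Define a half-strip and a wedge by

$$D=\{(t,r):t<0,\ |r|<1\},\qquad D^*=\{(t,r):t-rb_j<0\text{ for all }j\}.$$

Let $\mathcal V\subset\mathbb C^N$ be the set of vectors $(w_j^\top q/w_j^\top R)_{j\le N}$, where $q,R\in\mathbb C^S$, $q$ vanishes at the event-free strata, and every $w_j^\top R$ is nonzero. Let $\overline{\mathcal V}$ be its Euclidean closure.

**Lemma 1.** *We have $h(D)\subset\mathcal V$, and the vectors $q,R$ can be taken real.*

**Lemma 2.** *We have $h(D^*)\subset\overline{\mathcal V}$.*

**Lemma 3.** *Suppose that $z^{(n)}\in\overline{\mathcal V}$ have nonzero coordinates and that $|z_j^{(n)}/z_k^{(n)}|$ tends to $0$ or $\infty$ whenever $j\ne k$. Then $N\le N^*$.*

**Lemma 4.** *Under C1–C5, there is $c>0$ such that $\|\Psi(b,w)\|_\infty\ge c\|b-\beta_0\|$ on $\mathbb B\times\mathbb W$.*

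Lemma 2 is the main step. It extends the constraints on the hazards to covariate values far outside the observed segment. Its smoothing step is a standard device for functional equations (Járai, 2005). Lemma 3 compares orders of magnitude as in the theory of logarithmic limit sets (Bergman, 1971).

### Proof of Lemma 1

For almost every $(y,x)\in(-\infty,\tau)\times\mathcal X$, the nonnegative vectors $q=(q_s(y,x))_s$ and $R=(R_s(y,x))_s$ satisfy $R\ne0$ and

$$w_j^\top q=\lambda_j(y-x\beta_j)\,w_j^\top R,\qquad j=1,\dots,N.$$

Rescale both vectors so that the entries of $R$ sum to one. Since $w_1$ is positive and $\lambda_1$ is continuous, $q$ is then locally bounded. A set of full measure is dense, so limits along subsequences give such a pair $(q,R)$ at every point of $(-\infty,\tau)\times\mathcal X$. Positivity of $w_j$ gives $w_j^\top R>0$. ∎

### Proof of Lemma 2

Let $\tilde w_j$ be $w_j$ with the event-free coordinates deleted, and delete the same coordinates from $q$. Put

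$$v_j(\zeta)=(\tilde w_j,\,-\zeta w_j)\ne0 .$$

Then $z\in\mathcal V$ exactly when some $(q,R)$, with all $w_j^\top R\neq0$, is annihilated by every $v_j(z_j)$. Applying this vector to a linear relation shows that

$$z\in\mathcal V\ \text{ and }\ v_j(\zeta)\in\operatorname{span}\{v_k(z_k):k\ne j\}\quad\Longrightarrow\quad\zeta=z_j. \tag{6}$$

Consider the vectors $v_j\{h_j(t-rb_j)\}$ on $D$. The rank of each subfamily is lower semicontinuous. Choose $p_0=(t_0,r_0)\in D$ to maximize the sum of these ranks. All of them are then constant on a disc $O\subset D$ about $p_0$.

Call a minimal dependent subfamily on $O$ a *circuit*. Steps 1–4 treat a circuit with index set $\Gamma$ and size $m\ge2$.

*Step 1: a polynomial relation.* At $p_0$ the circuit spans a space of dimension $m-1$, and any $m-1$ of its vectors form a basis of that space. Choose real linear functionals $\xi_1,\dots,\xi_{m-1}$ that are independent on this space. Let $\xi_m$ be the functional defined by the real vector $(q,R)$ of Lemma 1 at $p_0$. Set

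$$\Phi(z)=\det\big[\xi_i\{v_k(z_k)\}\big]_{i\le m,\ k\in\Gamma}.$$

This polynomial is affine in each variable, and $\Phi(h)=0$ on $O$. The last row of the matrix vanishes at $p_0$. Therefore $\partial_j\Phi\{h(p_0)\}$ equals $\pm w_j^\top R$ times a nonzero minor, and is nonzero for every $j\in\Gamma$. On a smaller disc $O'$, each coordinate of $h$ indexed by $\Gamma$ is thus a rational function, without poles, of the other coordinates indexed by $\Gamma$.

*Step 2: smoothness.* Fix $j\in\Gamma$ and use $a=t-rb_j$ and $r$ as coordinates on $O'$. Differentiating the rational expression in $a$ gives

$$h_j'(a)=\sum_{k\in\Gamma\setminus\{j\}}A_k(a,r)\,h_k'\{a+r(b_j-b_k)\}.$$

If all $h_k$, $k\in\Gamma$, are of class $\mathcal C^\ell$ on the corresponding projections of $O'$, so are the $A_k$. Locally in $a$, integrate the identity against a smooth probability density in $r$ with small support. In the $k$th term substitute $\sigma=a+r(b_j-b_k)$, which is possible because $b_j\ne b_k$. The factor $h_k'(\sigma)$ no longer depends on $a$, so the right side is $\mathcal C^\ell$ in $a$. Hence $h_j$ is $\mathcal C^{\ell+1}$. Induction from $\ell=1$ shows that all these functions are infinitely differentiable there.

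*Step 3: local analyticity.* Apply $\partial_t^{m-1-i}\partial_r^i$ to $\Phi(h)=0$, for $i=0,\dots,m-1$. This expresses each sum

$$\sum_{k\in\Gamma}(-b_k)^i\,\partial_k\Phi(h)\,h_k^{(m-1)}(t-rb_k)$$

as a polynomial in derivatives of order at most $m-2$. The Vandermonde matrix $\{(-b_k)^i\}$ is invertible, and $\partial_k\Phi(h)\ne0$ near $p_0$. On the line $r=r_0$, the functions $h_k(t-r_0b_k)$ therefore solve a system of ordinary differential equations with analytic right side. So $h_k$ is real analytic near $t_0-r_0b_k$ for every $k\in\Gamma$.

*Step 4: analyticity on a half-line.* Let $I_k$ be the largest open interval containing $t_0-r_0b_k$ on which $h_k$ is analytic. Put

$$\Pi=\{(t,r)\in D:\ t-rb_k\in I_k\text{ for all }k\in\Gamma\}.$$

This set is open and convex. By the identity theorem applied to minors, the vectors of the circuit are dependent throughout $\Pi$, and $\Phi(h)=0$ there.

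Suppose that $\Pi\neq D$. Its boundary in $D$ is then infinite. That boundary lies on finitely many lines, and lines with different indices $k$ are not parallel. Hence there is a boundary point $p_1\in D$ at which exactly one constraint fails. Let $j$ be its index and $a^*$ the corresponding endpoint of $I_j$. Dropping constraint $j$ gives an open convex set $\Pi_j$ containing both $\Pi$ and $p_1$.

Write $\Phi=\Phi^0+z_j\Phi^1$, where $\Phi^0$ and $\Phi^1$ do not involve $z_j$. Both $\Phi^0(h)$ and $\Phi^1(h)$ are analytic on $\Pi_j$, and the second is nonzero at $p_0$. We can therefore choose a short segment with constant $r$ that crosses the boundary near $p_1$ and on which $\Phi^1(h)\not\equiv0$. Along this segment, $-\Phi^0(h)/\Phi^1(h)$ continues the restriction of $h_j$ to $I_j$ meromorphically across $a^*$. Since $h_j$ is bounded near $a^*$, the continuation $\tilde h_j$ is analytic at $a^*$.

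In a disc about $p_1$, the vectors $v_j(\tilde h_j)$ and $v_k(h_k)$, $k\in\Gamma\setminus\{j\}$, are dependent, again by the identity theorem. The last $m-1$ of them are independent on a dense subset of the disc, because one of their minors is analytic on $\Pi_j$ and nonzero at $p_0$. Lemma 1 and (6) give $\tilde h_j=h_j$ on that subset, and continuity gives equality on the disc. This contradicts the maximality of $I_j$. Thus $\Pi=D$, and in particular $I_k\supset(-\infty,0)$ for all $k\in\Gamma$.

*Step 5: continuation.* Let $J$ be the union of the index sets of all circuits, possibly empty. Fix a point of $O$. There the rank of the whole family equals the rank of the subfamily $J$ plus $N-|J|$. This rank does not change under small perturbations of the coordinates of $h$ outside $J$. The common kernel of the vectors therefore varies continuously under these perturbations. It still contains a vector with all $w_j^\top R\ne0$, so the perturbed points remain in $\mathcal V$.

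Let $\Theta$ be a polynomial vanishing on $\mathcal V$. It follows that

$$\Theta\{h_J(t,r),z_{J^c}\}=0$$

for all $(t,r)\in O$ and all $z_{J^c}$. By Step 4, this identity extends to the convex set $\{(t,r):t-rb_k\in I_k,\ k\in J\}$, which contains $O$ and $D^*$. Hence $h(D^*)$ lies in the Zariski closure of $\mathcal V$.

The set $\mathcal V$ is the image of a Zariski open set under a regular map, so it is constructible by Chevalley's theorem. A constructible subset of $\mathbb C^N$ has the same Zariski and Euclidean closures (Mumford, 1999, Sections I.8 and I.10). ∎

### Proof of Lemma 3

After a small perturbation we may assume that $z^{(n)}\in\mathcal V$. Write $z_j^{(n)}=\alpha_j^{(n)}/\rho_j^{(n)}$, where $\alpha_j^{(n)}=w_j^\top q^{(n)}$ and $\rho_j^{(n)}=w_j^\top R^{(n)}$ are nonzero. Pass to a subsequence along which every $|\alpha_j^{(n)}/\alpha_k^{(n)}|$ converges in $[0,\infty]$. Put $j$ and $k$ in the same class when the limit is finite and positive.

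To the class of $j$ attach the subspace

$$E_j=\{w\in\mathbb R^S:\ w^\top q^{(n)}=O(|\alpha_j^{(n)}|)\}.$$

If $\alpha_j^{(n)}=o(|\alpha_k^{(n)}|)$, then $E_j\subset E_k$ and $w_k\in E_k\setminus E_j$. Different classes therefore have subspaces of different dimensions. Each $E_j$ contains the $S_0$ coordinate vectors of the event-free strata. It also contains $w_j$, which is outside their span. So these dimensions lie in $\{S_0+1,\dots,S\}$.

Within one class, the hypothesis forces $|\rho_j^{(n)}/\rho_k^{(n)}|$ to tend to $0$ or $\infty$ for $j\ne k$. The vectors $w_j$ of that class are then linearly independent. Indeed, a relation $\sum c_jw_j=0$ gives $\sum c_j\rho_j^{(n)}=0$, and division by the dominant nonzero term gives a contradiction. A class whose subspace has dimension $d$ thus has at most $d$ members. Hence

$$N\le\sum_{d=S_0+1}^S d=N^*. \qquad ∎$$

### Proof of Lemma 4

This proof uses Theorem 3, whose proof relies only on (4) and (5).

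For smooth, compactly supported functions $\chi$, $a_1$ and $a_2$, let

$$\phi(t,x,x')=\chi(t)\{a_1(x)a_2(x')-a_2(x)a_1(x')\},$$

$$\Psi_\phi(b,w)=\iiint\phi(y-xb,x,x')\,q_w(y,x)\,R_w\{y+(x'-x)b,x'\}\,dy\,\nu(dx)\,\nu(dx').$$

Each of $\chi,a_1,a_2$ is an integral of indicators of lower orthants against a finite signed measure. Hence $|\Psi_\phi|\le c_\phi\|\Psi\|_\infty$ for a constant $c_\phi$. By C4, the $q_s$ are bounded and the $R_s$ are uniformly Lipschitz in $y$. Since translation is continuous in $L^1$, $\Psi_\phi$ is a quadratic form in $w$ whose coefficients are continuously differentiable in $b$.

Suppose that the lemma fails. Then there are $(b_n,w_n)\to(b^*,w^*)$ in $\mathbb B\times\mathbb W$ with

$$\eta_n=\|b_n-\beta_0\|>0,\qquad \|\Psi(b_n,w_n)\|_\infty=o(\eta_n),\qquad (b_n-\beta_0)/\eta_n\to\delta\ne0 .$$

Thus $\Psi_\phi(b^*,w^*)=0$ for every $\phi$. Letting $a_2$ increase to one gives, almost everywhere,

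$$q_{w^*}(t+xb^*,x)\,\bar R(t)=R_{w^*}(t+xb^*,x)\,\bar q(t).$$

Here $\bar q(t)$ and $\bar R(t)$ are the $\nu$-integrals of $q_{w^*}(t+xb^*,x)$ and $R_{w^*}(t+xb^*,x)$. Both integrands vanish almost everywhere on $\{\bar R=0\}$. So (2) holds at $(b^*,w^*)$ with $\lambda^*=\bar q/\bar R$, where $0/0=0$. Theorem 3 and C3 give $b^*=\beta_0$.

Write $\partial_\delta$ for the derivative in $b$ in direction $\delta$. A first-order expansion gives

$$\partial_\delta\Psi_\phi(\beta_0,w^*)=-\lim_n\Psi_\phi(\beta_0,w_n)/\eta_n .$$

As functions of $\phi$, the terms on the right lie in the span of the $S^2$ maps obtained by replacing $(q_w,R_w)$ with $(q_s,R_{s'})$. A finite-dimensional space of functions is closed under pointwise limits, so the left side lies in this span too.

Put $\tilde R(t,x)=R_{w^*}(t+x\beta_0,x)$. We have $q_s\le q_{w^*}/w_s^*$ and $R_s\le R_{w^*}/w_s^*$. Hence there is a constant $B$, independent of $\phi$, such that

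$$|\partial_\delta\Psi_\phi(\beta_0,w^*)|\le B\iiint|\phi|\,\lambda^*(t)\tilde R(t,x)\tilde R(t,x')\,dt\,\nu(dx)\,\nu(dx'). \tag{7}$$

On the other hand, differentiate the definition of $\Psi_\phi$ and average the result with its version under the exchange of $x$ and $x'$. Since $\phi$ is antisymmetric,

$$\partial_\delta\Psi_\phi(\beta_0,w^*)=-\frac12\iiint\lambda^*(t)\,(x-x')\delta\ \partial_t\{\phi\,\tilde R(t,x)\tilde R(t,x')\}\,dt\,\nu(dx)\,\nu(dx'). \tag{8}$$

Fix $d$ with $0<d<\sup_{x,x'\in\mathcal X}(x-x')\delta$. Choose $a_1,a_2\ge0$ with positive $\nu$-integrals such that $(x-x')\delta\ge d$ whenever $a_1(x)a_2(x')>0$. Define

$$\rho(t)=\iint(x-x')\delta\ a_1(x)a_2(x')\tilde R(t,x)\tilde R(t,x')\,\nu(dx)\,\nu(dx').$$

Then (7) and (8) give

$$\Big|\int\lambda^*\,(\chi\rho)'\Big|\le\frac{2B}{d}\int\lambda^*|\chi|\rho .$$

On a left half-line, $\rho$ is positive and Lipschitz, and $\lambda^*/\lambda_0$ is bounded above and below by (4). By mollification, the last inequality holds for every Lipschitz $\chi$ with compact support in that half-line.

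Take $\chi=\kappa(\cdot-t)/\rho$, where $\kappa$ is a smooth, compactly supported probability density. The positive function $g(t)=\int\lambda^*(v)\kappa(v-t)\,dv$ then satisfies $|g'|\le(2B/d)g$ for all sufficiently negative $t$. Thus $g(t)\ge c'e^{2Bt/d}$ there, for some $c'>0$. But (5) gives $g(t)=O(e^{\theta t})$. Hence $\theta d\le2B$ for all admissible $\theta$ and $d$, which contradicts C3. ∎

### Proof of Theorem 1

Take $N\ge2$ triples as in Lemmas 1–3. Put $b_0=u\beta_0$ and $\varphi(t)=\log\lambda_0(t+\tau-x_0\beta_0)$. By (4),

$$\log h_j(t-rb_j)=\varphi(t-rb_0)+O(1) \tag{9}$$

uniformly for $t\le0$ and $|r|\le1$. Setting $r=0$ gives $\log h_j=\varphi+O(1)$ on $(-\infty,0]$.

Choose $j$ with $b_j\neq b_0$. Then (9) shows that $\varphi(t-rb_j)-\varphi(t-rb_0)$ is bounded for $t\le-|b_j|$ and $|r|\le1$. Chaining this bound and using the continuity of $\varphi$, we obtain

$$|\varphi(t)-\varphi(t')|\le c_1(1+|t-t'|),\qquad t,t'\le0 . \tag{10}$$

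In particular $e^{\varphi(t)}\le e^{2c_1}\int_{t-1}^te^{\varphi}$, so (5) gives $\varphi(t)\le\theta t+c_2$ for $t\le 0$.

By (10) and a diagonal argument, $\varphi(Lt)/L$ converges pointwise on $(-\infty,0]$ along some sequence $L\to\infty$. The limit $\psi$ is Lipschitz, with $\psi(0)=0$ and $\psi(t)\le\theta t$. It therefore has a nonzero derivative at some $t_*<0$. For a small $r_*>0$, the point $(t_*,r_*)$ lies in $D^*$ and the numbers $\psi(t_*-r_*b_j)$ are distinct.

The set $D^*$ is a cone, so Lemma 2 gives $z^{(L)}=h(Lt_*,Lr_*)\in\overline{\mathcal V}$. Moreover,

$$\log z_j^{(L)}=L\{\psi(t_*-r_*b_j)+o(1)\}.$$

Lemma 3 now gives $N\le N^*$.

If $\mathcal X$ has an interior point, it contains segments in every direction. Any finite set of distinct vectors $\beta_j$ has distinct projections $u\beta_j$ for some $u$, and the second assertion follows. ∎

### Proof of Theorem 2

Parts 1 and 3 use the same construction of strata. Let $\mu_1,\dots,\mu_S$ be nonzero finite measures with mutually bounded density ratios. For small $\eta>0$, the measures $\mu_a'=\mu_a-\eta\sum_c\mu_c$ are positive, and

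$$\mu_a=\mu_a'+\frac{\eta}{1-S\eta}\sum_c\mu_c'. \tag{11}$$

Let $Q_a$ be $\mu_a'$ normalized. Every $\mu_a$ is then a combination of $Q_1,\dots,Q_S$ with strictly positive coefficients. Any normalized positive combination is the law of a cohort with these stratum laws: draw the stratum first and the record second.

*Part 1.* Use the time scale $v=e^y$, and choose $H>2\max_{a}\sup_{x\in[0,1]^p}e^{-2x\gamma_a}$. On $[0,1]^p\times(0,\infty)$, let $\mu_a$ have density

$$e^{-x\gamma_a}e^{-Hv}\ \text{ for }\Delta=1,\qquad (He^{x\gamma_a}-e^{-x\gamma_a})e^{-Hv}\ \text{ for }\Delta=0 .$$

These measures have mutually bounded density ratios, and the at-risk function of $\mu_a$ is $e^{x\gamma_a}e^{-Hv}$.

Under the normalization of $\mu_a+\mu_b$, the failure hazard on this time scale is $e^{-x(\gamma_a+\gamma_b)}$ by (3). The censoring hazard is $H$ minus this quantity. This is the law generated by conditionally independent exponential failure and censoring times. It satisfies (1) with coefficient $\gamma_a+\gamma_b$ and with $e^\varepsilon$ standard exponential. Conditions C1 and C2 hold, and (11) supplies the strata. The sums are distinct if, for example, $\gamma_a=3^a\gamma$ with $\gamma\ne0$.

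*Part 2.* Given $\beta_0\neq\beta_1$, choose $c>0$ and $\vartheta>1$ such that $g(x)=ce^{-x(\beta_1-\beta_0)}$ lies in $(1,\vartheta)$ on $[0,1]^p$. Let $X$ be uniform. Given $X=x$, let $e^T$ and $e^C$ be independent exponential variables with rates

$$\ell=e^{-x\beta_0},\qquad \mu=\ell\,\frac{\vartheta(g-1)}{\vartheta-g}.$$

Given $X$, the variable $e^Y$ is exponential with rate $\ell+\mu$ and is independent of $\Delta$. Multiplying the weight of the cases by $\vartheta$ preserves both facts. It changes the failure rate to

$$(\ell+\mu)\frac{\vartheta\ell}{\vartheta\ell+\mu}=g\ell=ce^{-x\beta_1}.$$

Thus $\beta_0,\beta_1\in\mathcal B$, and Theorem 1 excludes any other vector.

*Part 3.* Let $m=S-1\ge2$. Put $\lambda(t)=(-t)^{-m}$ for $t\le-1$ and $\lambda(t)=1+m(t+1)$ for $t>-1$. This hazard is positive and continuously differentiable. Its law has finite absolute moments of every positive order below $m-1=S-2$.

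Let $X$ be uniform on $[0,1]$, let $\beta\in[0,1]$, and write $a=-y>1$. Let $T$ follow (1) with this hazard. Let $C<-1$ be conditionally independent of $T$, with hazard

$$\frac{2m+2}{a(a-1)}-\frac{mx\beta}{a(a+x\beta)}-\frac1{(a+x\beta)^m}.$$

This expression lies between one half of its first term and its first term, so it defines a proper distribution. The resulting law $\mu_\beta$ of $(X,Y,\Delta)$ has at-risk function and event density

$$(1-1/a)^{2m+2}(1+x\beta/a)^m\qquad\text{and}\qquad(1-1/a)^{2m+2}a^{-m}.$$

Hence $\mu_\beta$ is a polynomial of degree $m$ in $\beta$. The laws $\mu_\beta$ have mutually bounded density ratios, and C2 holds with $\tau=-2$.

Apply (11) to the laws at $m+1=S$ distinct points of $(0,1)$. By Lagrange interpolation, every $\mu_\beta$ is a combination of the resulting $Q_s$, with coefficients continuous in $\beta$. These coefficients are positive at the chosen points, and so they are positive on an interval about each point. ∎

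### Proof of Theorem 3

Put $\delta=\beta-\beta_0$ and $M=M(w)$. Apply (4) at $(t+x\beta,x)$ and at $(t+x'\beta,x')$ to obtain

$$\lambda_0(t+x\delta)\le M^2\lambda_0(t+x'\delta),\qquad t<\tau-\max(x\beta,x'\beta).$$

This holds for almost all $(t,x,x')$. By continuity of $\lambda_0$, it holds for all such $t$ and all $x,x'\in\mathcal X$.

Suppose that $d=(x-x')\delta>0$. Then $\lambda_0(t)\le M^2\lambda_0(t-d)$ on a left half-line. For a fixed $t$ in that half-line, integration, iteration and (5) give

$$0<\Lambda_0(t)\le M^{2i}\Lambda_0(t-id)=O(M^{2i}e^{-\theta id}),\qquad i\to\infty .$$

Hence $\theta d\le2\log M$. Under C3, the product $\theta d$ can be made arbitrarily large unless $\delta=0$. ∎

### Proof of Theorem 4

By (2), $\Psi(\beta_0,\pi;t,z,z')$ is the integral of

$$\lambda_0(v)\,R_\pi(v+x\beta_0,x)\,R_\pi(v+x'\beta_0,x')$$

against a function that is antisymmetric in $(x,x')$. So $\Psi(\beta_0,\pi)=0$.

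The kernel of $\Psi$ is a difference of two indicators. With either record held fixed, each is the indicator of an intersection of at most $p+3$ half-spaces in the other record. Let $\mathcal A$ be the class of such sets, whose Vapnik–Chervonenkis dimension depends only on $p$. Replacing one factor of $P_w\otimes P_w$ at a time gives

$$Z_n:=\sup_{b,w}\|\hat\Psi(b,w)-\Psi(b,w)\|_\infty\le4\max_s\sup_{A\in\mathcal A}|\hat Q_s(A)-Q_s(A)|,$$

where $\hat Q_s$ is the empirical law in stratum $s$.

Each $\hat Q_s$ is an average of $K$ empirical measures, each based on $n_s$ independent observations. The expected uniform deviation of such a measure over $\mathcal A$ is at most $n_s^{-1/2}$ times a constant depending only on $p$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus $EZ_n\le c_0(\min_sn_s)^{-1/2}$.

Lemma 4 and the definition of $(\hat\beta,\hat w)$ now give

$$c\|\hat\beta-\beta_0\|\le\|\Psi(\hat\beta,\hat w)\|_\infty\le2Z_n+n^{-1/2}.$$

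This proves part 1, and part 2 follows from it. For part 3, coverage follows from $\|\hat\Psi(\beta_0,\pi)\|_\infty\le Z_n$ and Markov's inequality. By Lemma 4, every $b$ in the set satisfies

$$c\|b-\beta_0\|\le Z_n+c_0\alpha^{-1}(\min_sn_s)^{-1/2},$$

which gives the diameter. ∎
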